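# A Short Proof of the Data-driven Unknown-input Observer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turan and Ferrari-Trecate showed how to construct a candidate unknown-input observer (UIO) for a discrete-time LTI system from one recorded input-output-state trajectory. Suppose that the system is controllable with $n$ states, the data are noiseless, and the known and unknown inputs are jointly persistently exciting of order $n+2$. Their theorem says that the candidate is a UIO exactly when a kernel inclusion holds and its state matrix is Schur stable. In this paper, we give a short, self-contained proof of this theorem. Both implications follow from one lemma, proved with a dimension count and a single test trajectory. Neither the Fundamental Lemma nor the model-based theory of UIOs is invoked. A scalar example shows that the outcome can depend on the generalized inverse used to form the candidate.

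## I. Introduction

An unknown-input observer (UIO) recovers the state of a linear system asymptotically, although some of the inputs are never measured. When a model is available, existence conditions and design methods are classical [1], [2]. Turan and Ferrari-Trecate [3] replaced the model by recorded inputs, outputs and states. They formed a candidate observer from these data. For a controllable system and noiseless, persistently exciting data, they also determined when this candidate is a UIO.

The proof in [3] has four ingredients:

1. the rank statement of the Fundamental Lemma [4], quoted from [5];
2. a lemma identifying the trajectories of the system with those compatible with the data;
3. a lemma deciding when some observer can generate all compatible trajectories;
4. for necessity, the model-based fact, quoted from [2], that the error of a UIO has autonomous dynamics.

Disarò and Valcher [6] parametrized all UIOs with feedthrough from the output, and showed that the data-driven and model-based existence conditions agree. In [7], they treated a wider class of systems through polynomial kernel representations. Both papers keep steps 2 and 3. They assume a rank condition on the data, so they still need step 1 when one starts from persistency of excitation. The kernel condition of [3] has also been carried over to descriptor systems [8].

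Step 1 takes some work of its own. The elementary proof in [5] first shows that $n+1$ shifts of an annihilator of the data are linearly dependent. It continues with a triangular elimination, the Cayley–Hamilton theorem, a second use of excitation, and a backward substitution. The proof in [9], which builds on [10] and also gives quantitative bounds, uses the Cayley–Hamilton theorem and the rank of a block matrix built from Markov parameters.

In this paper, we replace all four ingredients by one lemma. We consider the *residual* of an observer, that is, its one-step prediction error when it is given the true state. The kernel condition says that the residual vanishes on the data, while the UIO property forces it to tend to zero along every trajectory. The lemma shows that either property makes the residual identically zero. One trajectory proves both facts: it starts at rest and then visits a prescribed point infinitely often.

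The theorem is due to [3], and the dimension count in our lemma is the opening step of [5]. Our contribution is the rest of the route. The test trajectory replaces everything that follows this count in [5], as well as the appeal to [2], and working with the residual removes steps 2 and 3. We do not reprove the further results of [6]–[9].

Section II describes the setting and the candidate observer. Section III contains the complete proof. Section IV examines the choice of generalized inverse, and Section V concludes.

### Notation

We write $\mathrm{col}(\cdot)$ for vertical stacking and $M^\dagger$ for the Moore–Penrose inverse of $M$. For a sequence $\{w_i\}_{i=0}^{T-1}$, let $w_{[i:j]}\triangleq\mathrm{col}(w_i,\dots,w_j)$. The sequence is *persistently exciting of order $L$* if the Hankel matrix with columns $w_{[i:i+L-1]}$, $i=0,\dots,T-L$, has full row rank. A square matrix $M$ is *Schur stable* if its eigenvalues lie in the open unit disk or, equivalently, if $M^t\to0$.

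## II. Problem Formulation

Let $\mathcal G$ be the system

$$
x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t, \tag{1}
$$

with state $x_t\in\mathbb R^n$, known input $u_t\in\mathbb R^m$, unknown input $d_t\in\mathbb R^{m_d}$ and output $y_t\in\mathbb R^p$. The case $m_d=0$ is allowed. Set

$$
w_t\triangleq\mathrm{col}(u_t,d_t)\in\mathbb R^q,\qquad v_t\triangleq\mathrm{col}(u_t,y_t),
$$

where $q=m+m_d$. A *trajectory* is a solution of (1) on $t\ge0$.

**Definition 1** (UIO [2], [3]). The system

$$
z_{t+1}=A_{\rm UIO}z_t+B_{\rm UIO}v_t,\qquad \hat x_t=z_t+D_{\rm UIO}v_t \tag{2}
$$

is a *UIO* for $\mathcal G$ if the error $e_t\triangleq x_t-\hat x_t$ tends to zero for every trajectory and every $z_0\in\mathbb R^n$.

The *historical data* $\{\bar v_i,\bar x_i\}_{i=0}^{T-1}$ are noiseless samples from one run of $\mathcal G$. The input of this run is $\{\bar w_i\}_{i=0}^{T-1}$, whose unknown part is not recorded. Define

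$$
X_p\triangleq[\bar x_0\ \cdots\ \bar x_{T-2}],\qquad X_f\triangleq[\bar x_1\ \cdots\ \bar x_{T-1}],
$$

define $V_p$ and $V_f$ from $\bar v$ in the same way, and put

$$
H\triangleq\mathrm{col}(V_p,X_p,V_f). \tag{3}
$$

The construction in [3] uses a matrix $\Xi$ such that $g=\Xi h$ solves $Hg=h$ whenever $h\in\mathrm{range}(H)$. In other words, $\Xi$ is a generalized inverse of $H$:

$$
H\Xi H=H. \tag{4}
$$

One choice is $\Xi=H^\dagger$. Split $\Xi=[\Xi_{V_p}\ \ \Xi_{X_p}\ \ \Xi_{V_f}]$ according to the blocks of (3). The candidate observer of [3] is (2) with

$$
\begin{aligned}
A_{\rm UIO}&=X_f\Xi_{X_p},\qquad D_{\rm UIO}=X_f\Xi_{V_f},\\
B_{\rm UIO}&=X_f\left(\Xi_{V_p}+\Xi_{X_p}X_f\Xi_{V_f}\right).
\end{aligned} \tag{5}
$$

The problem is to decide from the data whether this candidate is a UIO.

## III. Data-Driven UIO

The argument has two steps. Lemma 1 gives two tests for a linear function of the system variables to be zero. Theorem 1 follows by applying them to the residual. We use the hypotheses of [3], except that observability of $(A,C)$ is not needed.

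**Assumption 1.** The pair $(A,[B\ \ E])$ is controllable, that is, $w$ can steer any state to any other in finite time. The sequence $\{\bar w_i\}_{i=0}^{T-1}$ is persistently exciting of order $n+2$.

**Lemma 1.** Let Assumption 1 hold. Let $r$ be a linear map on $\mathbb R^n\times\mathbb R^q\times\mathbb R^q$ with scalar or vector values, and write $r_t\triangleq r(x_t,w_t,w_{t+1})$. The following are equivalent:

- (a) $r=0$;
- (b) $r_t\to0$ along every trajectory;
- (c) $r_t=0$ on the historical data, for $t=0,\dots,T-2$.

*Proof.* Clearly (a) implies (b) and (c). For the converses we treat one component at a time, so we may take $r$ scalar. Fix $s\in\mathbb R^n\times\mathbb R^q\times\mathbb R^q$. We must show that $r(s)=0$.

Build a *test trajectory* as follows. Keep $x_t=0$ and $w_t=0$ for $t=0,\dots,n$. Then steer the state to the first entry of $s$, apply the other two entries as inputs, and repeat these two actions forever. Along this trajectory,

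$$
r_0=\dots=r_{n-1}=0,\qquad r_t=r(s)\ \text{ for infinitely many } t. \tag{6}
$$

(b) $\Rightarrow$ (a). By (6), $r_t\to0$ forces $r(s)=0$.

(c) $\Rightarrow$ (a). By (1), the values $r_0,\dots,r_n$ along an arbitrary trajectory are $n+1$ linear forms in

$$
\mathrm{col}(x_0,w_{[0:n+1]})\in\mathbb R^{n+(n+2)q}.
$$

Consider the vectors $\mathrm{col}(\bar x_i,\bar w_{[i:i+n+1]})$, $i=0,\dots,T-n-2$. At the $i$th vector, the $j$th form takes the value $r(\bar x_{i+j},\bar w_{i+j},\bar w_{i+j+1})$, which is zero by (c). By persistency of excitation, these vectors span a subspace of dimension at least $(n+2)q$, hence of codimension at most $n$. The $n+1$ forms are therefore linearly dependent.

Thus some $r_k$ with $0\le k\le n$ is a linear combination of the preceding forms, an empty combination being zero. By time invariance, every trajectory satisfies

$$
r_{t+k}=\sum_{j=0}^{k-1}c_j\,r_{t+j},\qquad t\ge0, \tag{7}
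$$

with fixed coefficients $c_j$. Along the test trajectory this recursion starts from zeros, so $r_t=0$ for all $t$. By (6), $r(s)=0$. ∎

**Remark 1.** The implication (c) $\Rightarrow$ (a) is the rank statement of the Fundamental Lemma for windows of length two, so that statement is proved here rather than quoted. The linear dependence is obtained as in [5]. Behind the last step is the classical principle that no nonzero variable of a controllable system obeys an autonomous equation; see [11] for its module-theoretic form. Propagating zeros through a recursion like (7) also appears in [10], for the different purpose of constructing poorly excited outputs; see the appendix of [9].

We can now prove the main theorem of [3].

**Theorem 1** (Data-driven UIO [3]). Let Assumption 1 hold, and let $\Xi$ be any matrix satisfying (4). System (2) with the matrices (5) is a UIO for $\mathcal G$ if and only if

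$$
\ker(H)\subseteq\ker(X_f) \tag{8}
$$

and $X_f\Xi_{X_p}$ is Schur stable. In that case, for every trajectory and every $\hat x_0\in\mathbb R^n$, the estimates

$$
\hat x_{t+1}=X_f\Xi\,\mathrm{col}(u_t,y_t,\hat x_t,u_{t+1},y_{t+1}) \tag{9}
$$

satisfy $x_t-\hat x_t\to0$.

*Proof.* Take any system of the form (2) and put

$$
K\triangleq[\,B_{\rm UIO}-A_{\rm UIO}D_{\rm UIO}\quad A_{\rm UIO}\quad D_{\rm UIO}\,].
$$

The substitution $z_t=\hat x_t-D_{\rm UIO}v_t$ turns (2) into the equivalent recursion

$$
\hat x_{t+1}=K\,\mathrm{col}(v_t,\hat x_t,v_{t+1}), \tag{10}
$$

where $\hat x_0$ ranges over $\mathbb R^n$ as $z_0$ does. Hence

$$
e_{t+1}=A_{\rm UIO}e_t+r_t,\qquad r_t\triangleq x_{t+1}-K\,\mathrm{col}(v_t,x_t,v_{t+1}). \tag{11}
$$

By (1), the residual $r_t$ is a fixed linear function of $(x_t,w_t,w_{t+1})$. Its values on the historical data are the columns of $X_f-KH$. We claim that

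$$
\text{(2) is a UIO}\iff X_f=KH\ \text{ and }\ A_{\rm UIO}\text{ is Schur stable}. \tag{12}
$$

($\Leftarrow$) The residual vanishes on the data, so $r=0$ by Lemma 1. Therefore $e_t=A_{\rm UIO}^te_0\to0$.

($\Rightarrow$) Along every trajectory, $r_t=e_{t+1}-A_{\rm UIO}e_t\to0$, so $r=0$ by Lemma 1. Therefore $X_f=KH$. Moreover, $A_{\rm UIO}^te_0=e_t\to0$ for every $e_0$, so $A_{\rm UIO}$ is Schur stable.

For the matrices (5) we have $K=X_f\Xi$. Then (10) is (9), and the equation in (12) reads $X_f=X_f\Xi H$. This equation implies (8). Conversely, $H(I-\Xi H)=0$ by (4), so (8) gives $X_f(I-\Xi H)=0$. ∎

**Remark 2.** The error equation (11) is the usual starting point of observer design. The characterization (12) is the counterpart, in the present setting, of [6, Theorem 9 and Corollary 10] and [7, Theorem 12]. It shows in particular that (8) is necessary for the existence of any UIO of the form (2), whatever its matrices.

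## IV. Choice of the Generalized Inverse

The proof of Theorem 1 is complete, and this section only clarifies its scope. As noted in [6], the theorem tests one candidate at a time. A comment following the theorem in [3] states that the candidate does not depend on $\Xi$. Under (8), this is true within the family considered there, namely $\Xi=H^\dagger+\Delta$ with $H\Delta=0$. That family need not contain all solutions of (4), and the full set of solutions yields every UIO.

**Corollary 1.** Under Assumption 1, every UIO of the form (2) has the matrices (5) for some $\Xi$ satisfying (4). Consequently, such a UIO exists if and only if (8) holds and $X_f\Xi_{X_p}$ is Schur stable for some $\Xi$ satisfying (4).

*Proof.* Suppose that $\xi X_f=0$ for a row vector $\xi$. Lemma 1, applied to $r_t=\xi x_{t+1}$, gives $\xi x_{t+1}=0$ along every trajectory. Every state is reachable, so $\xi=0$. Thus $X_f$ has full row rank and $X_fX_f^\dagger=I$.

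Given a UIO, we have $X_f=KH$ by (12). Set

$$
\Xi\triangleq H^\dagger+X_f^\dagger K(I-HH^\dagger).
$$

Then $H\Xi H=H$ and $X_f\Xi=KHH^\dagger+K(I-HH^\dagger)=K$, which is (5). The second assertion now follows from Theorem 1. ∎

Generalized inverses have also served as design parameters in data-driven input reconstruction [12]. The next example shows that this freedom matters here.

**Example 1.** Take $m_d=0$ and

$$
x_{t+1}=2x_t+u_t,\qquad y_t=\tfrac13x_t,
$$

with any data satisfying Assumption 1. The system $z_{t+1}=0$, $\hat x_t=z_t+3y_t$ is a UIO.

To compute the candidate given by $\Xi=H^\dagger$, let

$$
h_t\triangleq\mathrm{col}(u_t,y_t,x_t,u_{t+1},y_{t+1}),\qquad K_0\triangleq\tfrac1{68}[\,45\ \ 27\ \ 81\ \ 0\ \ 69\,].
$$

Substitution gives $K_0h_t=2x_t+u_t$, so $K_0H=X_f$. Also, $K_0^\top$ is the value of $h_0$ for $x_0=81/68$, $u_0=45/68$ and $u_1=0$. By Lemma 1, a row vector that annihilates $H$ annihilates every $h_0$. Hence $K_0^\top\in\mathrm{range}(H)$. Since $HH^\dagger$ is the orthogonal projector onto this range,

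$$
X_fH^\dagger=K_0HH^\dagger=K_0.
$$

The candidate therefore has $A_{\rm UIO}=81/68>1$ and is not a UIO. So "for some $\Xi$" in Corollary 1 cannot be replaced by "for $\Xi=H^\dagger$".

## V. Conclusions and Perspectives

We proved the data-driven UIO theorem of [3], under its hypotheses of controllability and noiseless, persistently exciting data, for every generalized inverse. Persistency of excitation enters the proof once, to give a recursion for the residual. Controllability also enters once, to give the test trajectory that settles both implications. A natural next question is whether an approximate version of the recursion (7) yields useful error bounds when the historical data are noisy.

## References

[1] M. Darouach, M. Zasadzinski, and S. J. Xu, "Full-order observers for linear systems with unknown inputs," *IEEE Transactions on Automatic Control*, vol. 39, no. 3, pp. 606–609, 1994.

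[2] M. E. Valcher, "State observers for discrete-time linear systems with unknown inputs," *IEEE Transactions on Automatic Control*, vol. 44, no. 2, pp. 397–401, 1999.

[3] M. S. Turan and G. Ferrari-Trecate, "Data-driven unknown-input observers and state estimation," arXiv:2105.09626, 2021.

[4] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[5] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Systems Letters*, vol. 4, no. 3, pp. 602–607, 2020.

[6] G. Disarò and M. E. Valcher, "On the equivalence of model-based and data-driven approaches to the design of unknown-input observers," arXiv:2311.00673, 2023.

[7] G. Disarò and M. E. Valcher, "Behaviors, trajectories and data: A novel perspective on the design of unknown-input observers," arXiv:2407.18833, 2024.

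[8] Y. Zhang, Y. Wang, K. Huang, Z. Sun, and T. Fernando, "Data-driven observers design for descriptor systems," arXiv:2604.11345, 2026.

[9] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler, and F. Allgöwer, "A quantitative and constructive proof of Willems' fundamental lemma and its implications," in *American Control Conference*, 2023, pp. 4155–4160.

[10] M. Green and J. B. Moore, "Persistence of excitation in linear systems," *Systems & Control Letters*, vol. 7, pp. 351–360, 1986.

[11] M. Fliess, "Some basic structural properties of generalized linear systems," *Systems & Control Letters*, vol. 15, no. 5, pp. 391–396, 1990.

[12] J. Shi, Y. Lian, and C. N. Jones, "Data-driven input reconstruction and experimental validation," arXiv:2203.02827, 2022.
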